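# Equilibrium Uniqueness under Linear Real-Time Pricing: A Short Proof of the Ma–Hu–Spanos Condition and Its Equality Case

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This note gives a short proof of the uniqueness theorem of Ma, Hu, and Spanos for the energy consumption game. Each of $N$ consumers chooses a load in a compact interval, has a twice differentiable curtailment cost $V_i$, and pays a price that is affine in the total load with slope $\lambda$. Under their condition $V_i''\ge (N-1)|\lambda|-2\lambda$, we show that a Nash equilibrium exists, and that it is unique if $\lambda>0$ and $N\ge3$, or if the condition is strict. For every other pair $(N,\lambda)$, the non-strict statement is false, and we give a counterexample. Existence and uniqueness both follow from one algebraic identity for the potential of the game. The proof uses no fixed-point theorem, no matrix, and no multivariable calculus.**

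*Index Terms*—**Demand response, Nash equilibrium, noncooperative game, potential game, real-time pricing (RTP), smart grid.**

## I. INTRODUCTION

Real-time pricing (RTP) lets an energy provider shape demand without switching off any appliance. When the price depends on the total load, the bill of one consumer depends on the choices of all the others, and the provider needs to know that these choices have a single equilibrium. Ma, Hu, and Spanos [1, Th. 1] gave a sufficient condition for linear prices. Their proof obtains existence from the fixed-point theory of quasi-concave games [2]. For uniqueness, it symmetrizes a Jacobian matrix, locates its eigenvalues by Gershgorin's theorem, and applies Rosen's theorem [3].

Several other methods apply to games of this kind. For a positive price slope, the model is a Cournot oligopoly, which Szidarovszky and Yakowitz [4] reduce to a scalar equation in the total output when costs are convex. Variational inequalities cover more general network games [5]. The shortest earlier route known to us uses a potential function [6], [7], together with the fact that the equilibria of a game with a smooth convex cost potential are its minimizers [8]. For example, Ye and Hu [9] treat the model of [1] with quadratic costs and a strict pricing bound, and prove that the Hessian of the potential is positive definite. Jacquot *et al.* [10] use a strictly convex potential in a quadratic model with several time slots. These two papers are the closest to this note.

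Here we shorten the potential route. That route has to verify the potential property, prove strict convexity in $N$ variables, and pass from individual optimality to global optimality. We replace these steps by one identity, which compares the potential at two arbitrary load profiles. When the profiles differ in one coordinate, the identity gives existence. When one of them is an equilibrium, it bounds the difference below by a sum of squares. This gives uniqueness if the slope is positive and there are at least three consumers, or if the pricing condition is strict. In the other cases, the statement printed in [1] admits counterexamples.

The potential itself is due to [6], [7], and the sum of squares is the familiar quadratic form of the Laplacian or signless Laplacian of a complete graph (see [11]). Our contribution is the shorter argument and the treatment of equality. No result of [1]–[11] is used in the proofs.

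Section II fixes the terminology, and Section III recalls the model. The results are stated in Section IV and applied to heating, ventilation, and air conditioning (HVAC) loads in Section V. Section VI concludes. The proofs of the theorems are in the appendices.

## II. PRELIMINARIES

### A. Noncooperative Game

Let $\mathcal N=\{1,\dots,N\}$. Player $i\in\mathcal N$ chooses $l_i$ in a nonempty compact interval $S_i$ and incurs a cost $C_i(\boldsymbol l)$, where $\boldsymbol l\in S=S_1\times\dots\times S_N$. We write $(t,\boldsymbol x_{-i})$ for the profile $\boldsymbol x$ with its $i$th entry replaced by $t$.

*Definition 1:* A profile $\boldsymbol x\in S$ is a Nash equilibrium if

$$C_i(\boldsymbol x)\le C_i(t,\boldsymbol x_{-i}),\qquad t\in S_i,\ i\in\mathcal N. \tag{1}$$

### B. Taylor's Formula

Let $\varphi$ be twice differentiable on a compact interval $I$, with one-sided derivatives at the endpoints. For $a,b\in I$, there is $\xi\in I$ such that

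$$\varphi(b)-\varphi(a)=\varphi'(a)(b-a)+\tfrac12\varphi''(\xi)(b-a)^2. \tag{2}$$

If $a$ minimizes $\varphi$ on $I$, the first term on the right is nonnegative, whether or not $a$ is an endpoint.

## III. PROBLEM FORMULATION

### A. System Model

We use the model of [1] in one time slot. Consumer $i$ chooses a load $l_i\in S_i=[l_i^{\min},l_i^{\max}]$ and incurs the cost

$$C_i(\boldsymbol l)=V_i(l_i)+p(\boldsymbol l)\,l_i, \tag{3}$$

where the curtailment cost $V_i$ is twice differentiable on $S_i$. The price in [1] is linear and rotationally symmetric. This means that its partial derivatives are all equal to one constant, so

$$p(\boldsymbol l)=\lambda\sum_{j\in\mathcal N}l_j+p_0,\qquad \lambda,p_0\in\mathbb R. \tag{4}$$

### B. Energy Consumption Game

The energy consumption game has the strategy sets $S_i$ and the costs (3), with the price (4). In this notation, the pricing condition [1, eq. (7)] is

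$$V_i''(t)\ge (N-1)|\lambda|-2\lambda,\qquad t\in S_i,\ i\in\mathcal N. \tag{5}$$

We call (5) *strict* if the inequality is strict for every $i$ and $t$. We do not assume that $V_i$ is convex or that an equilibrium is interior.

## IV. MAIN RESULTS

We begin with the theorem of [1], with the equality case made explicit.

*Theorem 1:* Under (5), the energy consumption game has a Nash equilibrium. The equilibrium is unique in each of the following cases:

1. $\lambda>0$ and $N\ge3$;
2. condition (5) is strict, with $\lambda$ and $N$ arbitrary.

*Proof:* See Appendix A. □

The statement in [1] asserts uniqueness under (5) alone. However, (5) yields only weak diagonal dominance in [1, eq. (33)], which does not exclude a zero eigenvalue. The next theorem shows that Theorem 1 covers every pair $(N,\lambda)$ for which the printed statement is true.

*Theorem 2:* Suppose that $\lambda\le0$ or $N\le2$. For every $p_0$, there are intervals $S_i$ and costs $V_i$ of degree at most two that satisfy (5) with equality and give infinitely many Nash equilibria.

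*Proof:* See Appendix B. □

*Remark 1:* The proof of Theorem 1 also describes the equilibria of every game that satisfies (5). In the notation of Appendix A, the identity (10) can be written as

$$2[\Phi(\boldsymbol y)-\Phi(\boldsymbol x)]=\sum_i\big[2\Delta_i-(N-1)|\lambda|d_i^2\big]+|\lambda|\sum_{i<j}(d_i+\sigma d_j)^2. \tag{6}$$

If $\boldsymbol x$ is an equilibrium, every term on the right is nonnegative. Thus the equilibria are exactly the minimizers of $\Phi$, and $\boldsymbol y$ is one of them if and only if every term vanishes. For $\lambda\ne0$, a second equilibrium must therefore move all consumers by the same nonzero distance. In that case, strictness of (5) on $S_i$ for a single consumer $i$ already gives uniqueness.

Table I compares the ingredients of the proof with those of the earlier routes.

**TABLE I. INGREDIENTS OF THE PROOFS**

| Route | Existence | Uniqueness |
|---|---|---|
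| Concave games [1] | Fixed-point theorem | Jacobian, Gershgorin's theorem, Rosen's theorem |
| Total output [4] | Continuity of implicit response functions, intermediate value theorem | Monotonicity of those functions |
| Convex potential [8]–[10] | Minimum of the potential | Strict convexity in $N$ variables, first-order criterion for a global minimum |
| This note | Minimum of the potential, by (10) | The same identity (10), one-variable Taylor formula |

The identity also applies to the energy control algorithm of [1],

$$l_i(m+1)=\Big[l_i(m)-\alpha_i\frac{\partial C_i}{\partial l_i}(\boldsymbol l(m))\Big]_{l_i^{\min}}^{l_i^{\max}},\qquad i\in\mathcal N, \tag{7}$$

where the brackets denote projection onto $S_i$. The following by-product is the step-size rule of [1, Th. 2] for a nonnegative slope and constant steps, with the curvature bounded over the whole interval.

*Theorem 3:* Suppose that $\lambda\ge0$, that (5) holds, and that the equilibrium is unique. Let $V_i''\le M_i$ on $S_i$, and let the constants $\alpha_i>0$ satisfy

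$$\alpha_i\big(M_i+(N+1)\lambda\big)<2,\qquad i\in\mathcal N. \tag{8}$$

Then (7) converges to the equilibrium from every initial profile in $S$.

*Proof:* See Appendix C. □

## V. APPLICATION TO CONSUMERS WITH HVAC SYSTEMS

The HVAC model of [1] has $V_i(t)=\theta\gamma^2(t-\hat l_i)^2$ with $\theta\gamma^2>0$, and a positive slope $\lambda$. For $N>3$, condition (5) becomes $\lambda\le2\theta\gamma^2/(N-3)$, which is restrictive in a large population. The same proof removes this bound. Conclusions of this type are known for Cournot and quadratic games [4], [10].

*Corollary 1:* If $\lambda\ge0$ and $V_i''>-\lambda$ on $S_i$ for all $i$, the game has a unique Nash equilibrium, whether or not (5) holds. In particular, the HVAC game has a unique equilibrium for all $N$ and all $\lambda\ge0$.

*Proof:* In Appendix A, neither existence nor the first inequality of (11) uses (5). The right side of that inequality equals

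$$\sum_i\big(V_i''(\xi_i)+\lambda\big)d_i^2+\lambda\Big(\sum_i d_i\Big)^2,$$

which is positive for $\boldsymbol d\ne\boldsymbol 0$. The proof ends as in Appendix A. □

## VI. CONCLUSION

Under the pricing condition of [1], one identity gives existence of an equilibrium, and gives uniqueness when $\lambda>0$ and $N\ge3$ or when the condition is strict. It also explains the condition: the curvature $(N-1)|\lambda|$ is what each consumer needs in order to complete one square with each of the other $N-1$ consumers. The argument depends on the price being affine, and it does not address nonlinear prices.

## APPENDIX A
## PROOF OF THEOREM 1

*Proof:* Put $f_i(t)=V_i(t)+(\lambda t+p_0)t$, so that (5) reads $f_i''\ge(N-1)|\lambda|$. We have the first formula below, and we define $\Phi$ by the second:

$$C_i(\boldsymbol l)=f_i(l_i)+\lambda l_i\sum_{j\ne i}l_j,\qquad \Phi(\boldsymbol l)=\sum_i f_i(l_i)+\lambda\sum_{i<j}l_il_j. \tag{9}$$

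For $\boldsymbol x,\boldsymbol y\in S$, let $\boldsymbol d=\boldsymbol y-\boldsymbol x$ and $\Delta_i=C_i(y_i,\boldsymbol x_{-i})-C_i(\boldsymbol x)$. Since $y_iy_j-x_ix_j=d_ix_j+d_jx_i+d_id_j$,

$$\Phi(\boldsymbol y)-\Phi(\boldsymbol x)=\sum_i\Delta_i+\lambda\sum_{i<j}d_id_j. \tag{10}$$

*Existence.* Let $\boldsymbol x$ minimize the continuous function $\Phi$ on the compact set $S$. If $\boldsymbol y$ differs from $\boldsymbol x$ only in entry $i$, then (10) gives $\Delta_i=\Phi(\boldsymbol y)-\Phi(\boldsymbol x)\ge0$. Hence $\boldsymbol x$ is an equilibrium.

*Uniqueness.* Let $\boldsymbol x$ be any equilibrium, and let $\boldsymbol y\ne\boldsymbol x$. The function $C_i(\cdot,\boldsymbol x_{-i})$ is minimized at $x_i$ and has second derivative $f_i''$. By (2), $2\Delta_i\ge f_i''(\xi_i)d_i^2$ for some $\xi_i\in S_i$. Write $\lambda=\sigma|\lambda|$ with $\sigma=\pm1$. Each index lies in $N-1$ pairs, so (10) and (5) give

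$$2[\Phi(\boldsymbol y)-\Phi(\boldsymbol x)]\ \ge\ \sum_i f_i''(\xi_i)d_i^2+2\lambda\sum_{i<j}d_id_j\ \ge\ |\lambda|\sum_{i<j}(d_i+\sigma d_j)^2\ \ge\ 0. \tag{11}$$

In case 1, the last inequality is strict, because three numbers whose pairwise sums vanish are all zero. In case 2, the middle inequality is strict, because some $d_i\ne0$. Thus $\Phi(\boldsymbol y)>\Phi(\boldsymbol x)$ for every $\boldsymbol y\ne\boldsymbol x$ in $S$, and at most one profile $\boldsymbol x$ can have this property. □

## APPENDIX B
## PROOF OF THEOREM 2

*Proof:* Let $\kappa=(N-1)|\lambda|$, $S_i=[0,2]$, and

$$V_i(t)=\tfrac{\kappa}{2}(t-1)^2-(N-1)\lambda t-(\lambda t+p_0)t.$$

Then (5) holds with equality, and $C_i$ is convex in $l_i$. With $u_i=l_i-1$,

$$\frac{\partial C_i}{\partial l_i}=\kappa u_i+\lambda\sum_{j\ne i}u_j. \tag{12}$$

If $\lambda\le0$ or $N=1$, all these derivatives vanish at $\boldsymbol u=(s,\dots,s)$. If $\lambda>0$ and $N=2$, they vanish at $\boldsymbol u=(s,-s)$. In either case, every $s\in[-1,1]$ gives an equilibrium. □

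## APPENDIX C
## PROOF OF THEOREM 3

*Proof:* We use the standard descent argument for gradient projection [12], with (10) supplying the estimate. Take $\boldsymbol x=\boldsymbol l(m)$, $\boldsymbol y=\boldsymbol l(m+1)$, and $g_i=\partial C_i/\partial l_i$. The projection in (7) gives $g_i(\boldsymbol x)d_i\le-d_i^2/\alpha_i$. By (2),

$$\Delta_i\le-\frac{d_i^2}{\alpha_i}+\frac{M_i+2\lambda}{2}\,d_i^2.$$

Using $2d_id_j\le d_i^2+d_j^2$ in (10), we get

$$\Phi(\boldsymbol y)-\Phi(\boldsymbol x)\le-\sum_i\Big(\frac1{\alpha_i}-\frac{M_i+(N+1)\lambda}{2}\Big)d_i^2. \tag{13}$$

The coefficients in parentheses are positive by (8), and $\Phi$ is bounded below on $S$. Hence $\boldsymbol l(m+1)-\boldsymbol l(m)\to\boldsymbol 0$.

The update map is continuous, so it fixes every accumulation point $\boldsymbol z$ of the iterates. This means that $g_i(\boldsymbol z)(t-z_i)\ge0$ for all $i$ and all $t\in S_i$. Since $f_i''\ge0$, formula (2) shows that $\boldsymbol z$ is an equilibrium. The iterates thus lie in a compact set and have the unique equilibrium as their only accumulation point, so they converge to it. □

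## REFERENCES

[1] K. Ma, G. Hu, and C. J. Spanos, "Distributed energy consumption control via real-time pricing feedback in smart grid," *IEEE Trans. Control Syst. Technol.*, vol. 22, no. 5, pp. 1907–1914, 2014.

[2] D. Fudenberg and J. Tirole, *Game Theory*. Cambridge, MA, USA: MIT Press, 1991.

[3] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, vol. 33, no. 3, pp. 520–534, 1965.

[4] F. Szidarovszky and S. Yakowitz, "A new proof of the existence and uniqueness of the Cournot equilibrium," *Int. Econ. Rev.*, vol. 18, no. 3, pp. 787–789, 1977.

[5] F. Parise and A. Ozdaglar, "A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis," arXiv:1712.08277.

[6] M. E. Slade, "What does an oligopoly maximize?" *J. Ind. Econ.*, vol. 42, no. 1, pp. 45–61, 1994.

[7] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, no. 1, pp. 124–143, 1996.

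[8] A. Neyman, "Correlated equilibrium and potential games," *Int. J. Game Theory*, vol. 26, no. 2, pp. 223–227, 1997.

[9] M. Ye and G. Hu, "Game design and analysis for price based demand response: An aggregate game approach," arXiv:1508.02636, Sec. V-A.

[10] P. Jacquot, O. Beaude, S. Gaubert, and N. Oudjane, "Demand response in the smart grid: The impact of consumers temporal preferences," in *Proc. IEEE Int. Conf. Smart Grid Commun.*, 2017, arXiv:1711.11304, Sec. IV-A.

[11] M. Desai and V. Rao, "A characterization of the smallest eigenvalue of a graph," *J. Graph Theory*, vol. 18, no. 2, pp. 181–194, 1994.

[12] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Belmont, MA, USA: Athena Scientific, 1997.
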